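# Moment matching for nonsmooth systems: a scalar threshold at Hölder exponent 1/3 and the exceptional role of Student's $t_3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching propagates mean and covariance through an ordinary differential equation (ODE) by replacing the current distribution with one of a fixed shape, usually normal. We ask for which right-hand sides and shapes this gives the correct variance in the limit of small uncertainty. Consider scalar ODE whose right-hand side lies between two positive constants. For every even, positive Schwartz density there is a threshold at Hölder exponent 1/3: the limit is correct above 1/3 and can be wrong at 1/3. Below 1/3, the normal shape can lose all variance in finite time, although the exact flow is bi-Lipschitz. Student's distribution with three degrees of freedom has no such threshold. Its moment equations have a first integral, and the limit is correct between Lebesgue points for every measurable right-hand side in this class. Every other even, positive and sufficiently regular density fails at a single small jump. In every dimension, this Student distribution is the only shape whose moment equations always preserve the affine-invariant volume.

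**Keywords:** Nonsmooth dynamics, moment closure, uncertain initial value, jump matrix, Student distribution

## 1. Introduction

We study initial value problems
$$\dot x=f(x),\qquad x(0)\sim\mathcal X_0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ need not be continuous. A *shape* is the law of a random vector $S$ with $\mathbb E\{S\}=0$ and $\mathbb E\{SS^\top\}=I$. Approximating the state by $\mu+LS$ at every time leads to the *closure*
$$\dot\mu=\mathbb E\{f(\mu+LS)\},\qquad \dot L=\mathbb E\{f(\mu+LS)S^\top\}. \tag{2}$$
The covariance $\Sigma=LL^\top$ then satisfies $\dot\Sigma=\mathbb E\{f(x)(x-\mu)^\top+(x-\mu)f(x)^\top\}$ with $x=\mu+LS$.

For normal $S$, this is the normalization method of Messerer, Baumgärtner, Nurkanović and Diehl [1]. It is attractive for optimal control because the uncertainty itself smooths the discontinuities, so switches need not be detected. The experiments in [1] suggest an error bounded by a multiple of the initial standard deviation times the size of the jump, and a rigorous analysis is left open.

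The normal closure is in fact smooth for every bounded measurable $f$. This leads to our question: *how rough may $f$ be before this smoothing produces the wrong variance, and would another shape do better?*

Existing analyses rely on derivatives of $f$ or on isolated switches. In [2], the error of linearization at the mean is bounded for drifts with bounded Jacobian. In [3], the error of Gaussian moment matching is bounded in terms of first and second derivatives. Across a transversal switch, the correct first-order covariance update is given by the jump, or saltation, matrix [4, 5], which requires locating the switch. We are not aware of an earlier regularity threshold for (2), or of a characterization of the shapes that reproduce the jump matrix.

Several of our ideas come from other fields. The exponent 1/3 arises as in Onsager's theory of energy conservation in fluids. We follow the pattern of the cubic flux estimates in [6, 7] and of the lacunary examples in [8, 9]. The kernel $k$ below is the zero-bias density of [10], which is also the source of its representation by a pair of random variables. The operator in (21) is a Stein operator for Student's distribution, cf. [11] for the scalar case. A different volume-preserving extension of vector fields, the visual extension to hyperbolic space, is described in [12].

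### 1.1. Contribution and outline

Section 2 defines consistency for scalar systems with $0<m\le f\le M$ and derives a balance law. Sections 3 and 4 stay in this setting and prove the following.

- Among regular shapes, defined in Section 2.2, only Student's $t_3$ is consistent across small jumps (Proposition 1).
- The Student closure is consistent for every measurable $f$. Its variance obeys the same time-uniform bounds as the exact variance (Proposition 2).
- For every regular shape with a Schwartz density, the critical Hölder exponent is exactly 1/3 (Proposition 3).
- For Weierstrass right-hand sides and small initial variance, the normal closure loses its variance exponentially at exponent 1/3, and in finite time below it (Proposition 4).

Section 5 treats arbitrary dimension. It characterizes $t_3$ among all shapes by volume preservation (Proposition 5), and derives an exact jump matrix formula for transversal transitions between two constant modes (Proposition 6). Section 6 concludes.

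### 1.2. Notation

Subscripts $\mu$ and $\sigma$ denote partial derivatives. The mean of a periodic function is $\langle\cdot\rangle$, and $\hat w(\xi)=\int e^{i\xi s}w(s)\,ds$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line.

The *Student shape* has density proportional to
$$(1+|s|^2)^{-(n+3)/2}. \tag{3}$$
It is the $t$ distribution with three degrees of freedom, scaled to unit covariance. Its projection onto any unit vector has density $\frac2\pi(1+s^2)^{-2}$.

## 2. Exact and approximate propagation for scalar systems

### 2.1. Exact sensitivities

We call $f:\mathbb R\to\mathbb R$ *admissible* if it is measurable and $0<m\le f\le M$ for some constants $m,M$. This allows arbitrarily many crossings and excludes sliding modes.

With $\mathcal T(x)=\int_0^x dy/f(y)$, the flow of (1) is $x(t;x_0)=\mathcal T^{-1}(\mathcal T(x_0)+t)$. It changes distances by a factor in $[m/M,M/m]$. A variance is half the mean squared distance between two independent samples. Hence the exact standard deviation also stays within these factors of its initial value, for all time.

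Let $x_0<x_1$ be Lebesgue points of $f$, for instance points of continuity, and let $x(t_1;x_0)=x_1$. Then $\mathcal T'=1/f$ at both points, so
$$\frac{\partial x(t_1;x_0)}{\partial x_0}=\frac{f(x_1)}{f(x_0)}. \tag{4}$$
Suppose the initial value is $x_0+\sigma_0Z$, where $Z$ has mean zero and unit variance. By dominated convergence, the standard deviation at time $t_1$, divided by $\sigma_0$, tends to (4) as $\sigma_0\to0$. This limit does not depend on the law of $Z$. We are therefore free to use a non-normal shape in (2) even when the initial value is normal.

### 2.2. The closure and its balance law

A scalar shape is *regular* if it has an even, positive $C^1$ density $p$ with $\int(1+s^2)|p'|\,ds<\infty$. It is *rapidly decaying* if, in addition, $p$ is a Schwartz function. The normal and logistic shapes are rapidly decaying. The Student shape is regular.

For a regular shape, define
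$$k(s)=\int_s^\infty rp(r)\,dr,\qquad D(s)=(1+s^2)p(s)-2k(s).$$
Both functions are even. Moreover $k>0$, $\int k=\int s^2p=1$ and $\int D=0$. We write $[w]=\int f(\mu+\sigma s)w(s)\,ds$ and set
$$a=[p],\qquad u=[k],\qquad d=[D].$$

We will use that, for bounded $f$, integrable $w$ and a Lebesgue point $x$,
$$\int|f(x+\sigma s)-f(x)|\,|w(s)|\,ds\to0\qquad(\sigma\to0). \tag{5}$$
For bounded $w$ of compact support this follows from the definition of a Lebesgue point. The general case follows by approximation in $L^1$.

**Lemma 1.** *For a regular shape and admissible $f$, the closure with $L=\sigma>0$ is the $C^1$ system*
$$\dot\mu=a,\qquad \dot\sigma=\sigma u_\mu. \tag{6}$$
*Furthermore, $d=a-u+\sigma u_\sigma$ and*
$$\frac{\mathrm d}{\mathrm dt}\log\frac u\sigma=\frac{u_\mu d}{u}. \tag{7}$$

*Proof.* Substituting $x=\mu+\sigma s$ and differentiating the kernel gives
$$\sigma\partial_\mu[w]=-[w'],\qquad \sigma\partial_\sigma[w]=-[(sw)'], \tag{8}$$
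provided $w$, $w'$ and $sw'$ are integrable. This applies to $p$, $sp$ and $k$. In particular, $\sigma u_\mu=[sp]$ and $\sigma u_\sigma=[s^2p-k]$, which proves (6) and the formula for $d$. The left-hand side of (7) equals $(u_\mu a+\sigma u_\sigma u_\mu)/u-u_\mu=u_\mu d/u$. ∎

Since $m\le\dot\mu\le M$ and $|\dot\sigma|\le M$, a solution can cease to exist only by $\sigma$ tending to zero. Start at $(x_0,\sigma_0)$, and let the *gain* $\Gamma(\sigma_0)$ be the value of $\sigma/\sigma_0$ when $\mu$ reaches $x_1$. Set $\Gamma=0$ if the solution ends earlier. We call the closure *consistent for $f$* if
$$\lim_{\sigma_0\to0}\Gamma(\sigma_0)=\frac{f(x_1)}{f(x_0)}$$
for all Lebesgue points $x_0<x_1$.

In each of our consistency proofs, $\sigma=O(\sigma_0)$ on all of $[x_0,x_1]$. By (5) and dominated convergence, the arrival time $\int_{x_0}^{x_1}d\mu/a$ then also tends to its exact value $t_1$.

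## 3. Consistency for scalar piecewise constant systems

A single jump is enough to determine the shape.

**Proposition 1.** *Let $f=1$ for $x<0$ and $f=1+\varepsilon$ for $x\ge0$. For every regular shape other than the Student shape, the closure is inconsistent for all sufficiently small $\varepsilon\ne0$.*

*Proof.* Let $P$ be the distribution function of the shape. Put $z=\mu/\sigma$ and $G(z)=P(z)-zk(z)$. For $z>0$ we have $zk(z)\le\int_z^\infty s^2p\,ds$. Thus $G$ is bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The closure becomes
$$\dot\sigma=\varepsilon k(z),\qquad \sigma\dot z=1+\varepsilon G(z).$$
If $|\varepsilon|\sup|G|<1$, then $z$ increases. Since $k$ is integrable, $\log(\sigma/\sigma_0)$ stays bounded independently of $\sigma_0$. For $x_0<0<x_1$, the initial and final values of $z$ therefore tend to $-\infty$ and $+\infty$, and
$$\lim_{\sigma_0\to0}\log\Gamma=\int_{-\infty}^{\infty}\frac{\varepsilon k(z)}{1+\varepsilon G(z)}\,dz. \tag{9}$$

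Suppose that (9) equals $\log(1+\varepsilon)$ along a sequence of nonzero $\varepsilon\to0$. Both sides are analytic near zero, so $\int kG^j=1/(j+1)$ for all $j\ge0$. Compactly supported laws are determined by their moments. Hence $G$ maps the probability measure $k\,dz$ to the uniform law on $[0,1]$.

For every interval $I$, it follows that $\int_Ik\le|G(I)|\le\int_I|G'|$. Thus $|G'|\ge k>0$ everywhere. By continuity and the limits of $G$, we get $G'\ge k$. Both functions have integral one, so $G'=k$.

Direct differentiation gives $G'=k+D$, so $D=0$. Together with $k'=-sp$, this says $k'=-2sk/(1+s^2)$. After normalization,
$$k(s)=\frac1{\pi(1+s^2)},\qquad p(s)=\frac2{\pi(1+s^2)^2}, \tag{10}$$
which is the Student shape. ∎

**Example 1 (Normal shape).** Here $k=\phi$ and $G=\Phi-z\phi$. We have $\int\phi G=\frac12$, and integration by parts gives $\int\phi G^2=\frac13-\frac23\int\phi^3$. Hence
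$$\lim_{\sigma_0\to0}\log\Gamma=\log(1+\varepsilon)-\frac{\varepsilon^3}{3\sqrt3\,\pi}+O(\varepsilon^4).$$
The error is cubic in the jump. An $\alpha$-Hölder function makes about $1/\sigma$ increments of size at most $C\sigma^\alpha$ per unit length. This suggests a total error of order $\sigma^{3\alpha-1}$, and the next section confirms the resulting threshold.

## 4. Consistency for general scalar systems

### 4.1. A first integral for the Student shape

**Proposition 2.** *For the Student shape and any admissible $f$, the quantity*
$$\frac u\sigma=\frac1\pi\int\frac{f(x)}{(x-\mu)^2+\sigma^2}\,dx$$
*is constant along solutions of the closure. For every $\sigma_0>0$, the solution exists for all time and satisfies*
$$\frac mM\le\frac{\sigma(t)}{\sigma_0}\le\frac Mm.$$
*The closure is consistent for $f$.*

*Proof.* For the Student density, $k$ is the Poisson kernel in (10) and $D=0$. By (7), $\sigma(t)/\sigma_0=u(t)/u(0)$. The bounds and global existence follow from $m\le u\le M$. Consistency follows from (5), applied at $x_0$ and $x_1$. ∎

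With $\zeta=1/\sigma$ and $H(\mu,\zeta)=\zeta u(\mu,1/\zeta)$, the Student closure reads $\dot\mu=\partial H/\partial\zeta$, $\dot\zeta=-\partial H/\partial\mu$. It is thus a Hamiltonian smoothing of the state and adjoint equations for $\zeta f(x)$, with the inverse standard deviation as the adjoint variable.

### 4.2. The threshold for rapidly decaying shapes

For the rest of Section 4 the shape is rapidly decaying, so $k$ and $D$ are Schwartz functions. We need three lemmas. The first removes the quadratic part of (7), the second freezes the coefficients over short distances, and the third shows that the cubic part cannot vanish.

We measure the local oscillation of $f$ by
$$\delta=\delta[f](\mu,\sigma)=\int|f(\mu+\sigma s)-f(\mu)|\,(1+|s|)^{-3}\,ds.$$
The weight has integral one. Call a Schwartz kernel $w(s_1,\dots,s_j)$ *balanced* if its integral in each single variable vanishes. Subtracting the value at $\mu$ from each factor gives
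$$\Big|\int w(s)\prod_{i=1}^j f_i(\mu+\sigma s_i)\,ds\Big|\le C\prod_{i=1}^j\delta[f_i] \tag{11}$$
for balanced $w$ and bounded $f_i$. As in (8), the operators $\sigma\partial_\mu$ and $\sigma\partial_\sigma$ replace $w$ by $-\sum_i\partial_iw$ and $-\sum_i\partial_i(s_iw)$. Both preserve balancedness.

**Lemma 2.** *There is a quadratic form $Q=Q[f](\mu,\sigma)$ with balanced kernel such that $Q_\mu=u_\mu d$. Define the cubic form*
$$B[f]=\sigma(a_\mu+u_\mu)Q-\sigma^2u_\mu Q_\sigma.$$
*For admissible $f$, put $Y=\log(u/\sigma)-Q/(au)$, and let $Y'$ be its derivative with respect to $\mu$ along a solution. Then*
$$Y=\log\frac u\sigma+O(\delta^2),\qquad \sigma Y'=\frac{B[f]}{u^3}+O(\delta^4)=O(\delta^3). \tag{12}$$
*The constants depend only on the shape, $m$ and $M$.*

*Proof.* The form $\sigma u_\mu d$ has the balanced kernel
$$b(s_1,s_2)=\tfrac12\big(s_1p(s_1)D(s_2)+s_2p(s_2)D(s_1)\big).$$
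Since $b(-s_2,-s_1)=-b(s_1,s_2)$, its integral along every line of direction $(1,1)$ vanishes. Therefore
$$q(s_1,s_2)=\int_0^\infty b(s_1+r,s_2+r)\,dr=-\int_{-\infty}^0b(s_1+r,s_2+r)\,dr$$
is a Schwartz function. It is balanced by Fubini's theorem, and $-(\partial_1+\partial_2)q=b$. We take $Q$ to be the form with kernel $q$.

Along a solution, differentiation with respect to $\mu$ is the operator $\partial_\mu+(u_\mu/a)\sigma\partial_\sigma$. In $Y'$, the contribution of (7) cancels against $Q_\mu/(au)$. This leaves
$$\sigma Y'=-\frac{\sigma^2u_\mu Q_\sigma}{a^2u}+\frac Q{au}\left(\frac{\sigma a_\mu}a+\frac{\sigma u_\mu}u+\frac{\sigma u_\mu}a\Big(\frac{\sigma a_\sigma}a+\frac{\sigma u_\sigma}u\Big)\right).$$
By (11), the quantities $a-u$, $\sigma a_\mu$, $\sigma u_\mu$, $\sigma a_\sigma$ and $\sigma u_\sigma$ are $O(\delta)$, while $Q$ and $\sigma Q_\sigma$ are $O(\delta^2)$. Since $a,u\in[m,M]$ and $\delta\le M$, this gives (12). ∎

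The forms $B$ and $\sigma B_\sigma$ have balanced kernels, so both are $O(\delta^3)$. We also record two consequences of (11) and (12):
$$|B[f]-B[f-r]|\le C\,\delta[r]\,(\delta[f]+\delta[r])^2, \tag{13}$$
$$|Y+\log\sigma|\le C_0. \tag{14}$$

**Lemma 3.** *Let $f$ be admissible and uniformly $\alpha$-Hölder, with $0<\alpha<1$, and fix $K>0$. Suppose a solution passes through $(\mu,\sigma)$ with $\sigma$ sufficiently small, and let $0\le\ell\le K\sigma$. Then its mean reaches $\mu+\ell$, and the corresponding increment of $Y$ is*
$$\frac1{\sigma f(\mu)^3}\int_\mu^{\mu+\ell}B[f](y,\sigma)\,dy+O(\sigma^{4\alpha}),$$
*uniformly in $\mu$ and $\ell$. In particular, the increment is $O(\sigma^{3\alpha})$.*

*Proof.* We have $\delta=O(\sigma^\alpha)$, so $|d\sigma/d\mu|=O(\sigma^\alpha)$ by (6). Over the stated distance, the standard deviation therefore changes by a factor $1+O(\sigma^\alpha)$, and $u=f(\mu)+O(\sigma^\alpha)$. Since $B$ and $\sigma B_\sigma$ are $O(\sigma^{3\alpha})$, freezing these two quantities in (12) changes $Y'$ by $O(\sigma^{4\alpha-1})$. Integration proves the claim. ∎

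**Lemma 4.** *For every rapidly decaying shape, there is a real periodic trigonometric polynomial $h$ with $\langle B[h](\cdot,1)\rangle>0$.*

*Proof.* Put $\chi=\hat p$, $\kappa=-\chi'$ and $\theta=\hat D$. Then $\widehat{sp}=i\kappa$, $\hat k=\kappa/\xi$ and
$$\theta=\chi+\kappa'-2\kappa/\xi. \tag{15}$$
The function $\kappa$ is odd, while $\chi$ and $\theta$ are even. With $m_4=\mathbb E\{S^4\}$,
$$\kappa=\xi+O(\xi^3),\qquad \theta=-\tfrac16(3+m_4)\xi^2+O(\xi^4). \tag{16}$$

*Step 1: three frequencies.* For periodic $h$ and $\sigma=1$, integration by parts gives
$$\langle B\rangle=\langle uQ_{\mu\sigma}-(a+u)Q_\mu\rangle.$$
The form $Q_\mu=u_\mu d$ has the symmetric Fourier multiplier $\frac i{2\sigma}N(\sigma\xi_1,\sigma\xi_2)$, where
$$N(\xi_1,\xi_2)=\kappa(\xi_1)\theta(\xi_2)+\kappa(\xi_2)\theta(\xi_1).$$

Take $h(x)=\sum_{j=1}^3\sin(\xi_jx)$ with $(\xi_1,\xi_2,\xi_3)=(\xi,-\xi-\eta,\eta)$, where $\xi$ and $\eta$ are rational and $0<\eta<\xi/2$. The only frequency triples with zero sum are the permutations of $\pm(\xi_1,\xi_2,\xi_3)$. Writing $\mathcal E=\xi_1\partial_1+\xi_2\partial_2$ and summing over these triples, we obtain
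$$4\langle B\rangle=\sum_{\text{cyclic}}\Big(\chi(\xi_3)N(\xi_1,\xi_2)+\hat k(\xi_3)(2N-\mathcal EN)(\xi_1,\xi_2)\Big). \tag{17}$$

*Step 2: the limit $\eta\to0$.* Let $W=\kappa\theta'-\kappa'\theta$, and evaluate all functions at $\xi$. Up to $O(\eta^2)$, the pair $(\xi,-\xi-\eta)$ gives $N=\eta W$ and $\mathcal EN=\eta(W+\xi W')$. Each of the other two pairs gives $N=\eta\theta$ and $\mathcal EN=\eta(\theta+\xi\theta')$. Thus (17) equals $\eta A(\xi)+O(\eta^2)$, with
$$\begin{aligned}A&=2W-\xi W'+2\chi\theta+2\kappa\theta/\xi-2\kappa\theta'\\&=2\theta^2-\xi W'-4\kappa'\theta+6\kappa\theta/\xi.\end{aligned}$$
The second line uses (15). It can be rewritten as
$$\frac A{\xi^3}=\frac{2\theta^2}{\xi^3}-\Big(\frac W{\xi^2}+\frac{2\kappa\theta}{\xi^3}\Big)'.$$
The expression in parentheses vanishes at infinity. By (16), it tends to $-(3+m_4)/2$ at zero. Hence
$$\int_0^\infty\frac A{\xi^3}\,d\xi=2\left(\int_0^\infty\frac{\theta^2}{\xi^3}\,d\xi-\frac{3+m_4}4\right). \tag{18}$$

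*Step 3: (18) is negative.* Let $\tilde S$ be an independent copy of $S$, and put $U=(S+\tilde S)/2$, $V=(S-\tilde S)/2$. Expanding sine and cosine into exponentials and using independence gives
$$\mathbb E\{4V^2\cos(\xi V)e^{i\xi U}\}=\chi+\kappa',\qquad \mathbb E\{2V\sin(\xi V)e^{i\xi U}\}=\kappa.$$
With $\gamma(y)=\cos y-(\sin y)/y$, equation (15) becomes
$$\theta(\xi)=\mathbb E\{4V^2\gamma(\xi V)\cos(\xi U)\}.$$
We have $\mathbb E\{2V^2\}=1$, and $(U,V)$ has a density. For $\xi>0$, the Cauchy–Schwarz inequality therefore yields
$$\theta^2\le\mathbb E\{8V^2\gamma(\xi V)^2\}\;\mathbb E\{2V^2\cos^2(\xi U)\}<\mathbb E\{8V^2\gamma(\xi V)^2\}.$$
The derivative of $(\sin^2y+\gamma(y)^2)/y^2$ is $-4\gamma(y)^2/y^3$, so $\int_0^\infty4\gamma(y)^2y^{-3}\,dy=1$. Consequently,
$$\int_0^\infty\frac{\theta^2}{\xi^3}\,d\xi<\mathbb E\{2V^4\}=\frac{3+m_4}4.$$

By (18) and continuity, $A(\xi)\ne0$ for some rational $\xi>0$. Then (17) is nonzero for small rational $\eta>0$. Since $B$ is cubic, either $h$ or $-h$ has the required sign. ∎

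We can now determine the threshold.

**Proposition 3.** *Fix any rapidly decaying shape.*

*(a) The closure is consistent for every admissible $f$ such that, on each bounded interval $I$,*
$$\omega(y):=\int_I|f(x+y)-f(x)|^3\,dx=o(|y|)\qquad(y\to0).$$
*In particular, it is consistent if $f$ is admissible and $\alpha$-Hölder with $\alpha>1/3$.*

*(b) There is an admissible, uniformly $\frac13$-Hölder $f$ for which the closure is inconsistent.*

*Proof.* Let $\Delta Y$ denote the increment of $Y$ from $x_0$ to $x_1$. If $\sigma/\sigma_0$ stays in a fixed compact subset of $(0,\infty)$, then (5) and (12) give
$$\log\Gamma=\log\frac{f(x_1)}{f(x_0)}-\Delta Y+o(1). \tag{19}$$

(a) Take $I=[x_0,x_1]$. As long as $|\log(\sigma/\sigma_0)|\le2C_0+2$, we have $\delta(\mu,\sigma)\le C\delta(\mu,\sigma_0)$. By (12) and Jensen's inequality, the total variation of $Y$ on this part of the solution is at most
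$$\frac C{\sigma_0}\int_I\delta(\mu,\sigma_0)^3\,d\mu\le C\int\frac{\omega(\sigma_0s)}{\sigma_0}(1+|s|)^{-3}\,ds.$$
The function $\omega$ is bounded and is $o(|y|)$ at zero, so $\omega(y)\le C|y|$ for all $y$. By dominated convergence, the last integral tends to zero.

Once the variation is below one, (14) gives $|\log(\sigma/\sigma_0)|\le2C_0+1$. The assumed bound on $\sigma$ therefore persists up to $x_1$. Thus $\Delta Y\to0$, and (19) proves consistency.

(b) Take $h$ from Lemma 4. By continuity, $\langle B[h](\cdot,s)\rangle\ge c_0>0$ for all $s$ in a compact neighborhood $I_0\subset(\frac12,2)$ of $1$. Define
$$f(x)=1+\varepsilon\sum_{j\ge1}\lambda_j^{1/3}h(x/\lambda_j),\qquad \lambda_j=2^{-j^2}.$$
Then $|f-1|\le C\varepsilon$ and
$$|f(x)-f(y)|\le C\varepsilon\sum_j\lambda_j^{1/3}\min\{1,|x-y|/\lambda_j\}\le C\varepsilon|x-y|^{1/3}.$$
For small $\varepsilon>0$ we have $\frac12\le f\le2$, and (12) gives $|Y'|\le C\varepsilon^3$ and $|Y+\log\sigma|\le C\varepsilon$. Take $x_0=0$ and $x_1=1$. We fix $\varepsilon$ so small that $\sigma/\sigma_0\in I_0$ on all of $[0,1]$, for every $\sigma_0$.

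Now let $\sigma_0=\lambda_j$, and let $r_j$ be $f$ with the $j$th term of the series removed. Uniformly in $\mu$ and in $\sigma/\lambda_j\in I_0$,
$$\delta[r_j]\le C\sum_{i<j}\lambda_j\lambda_i^{-2/3}+C\sum_{i>j}\lambda_i^{1/3}=o(\lambda_j^{1/3}).$$
By (13) and scaling,
$$B[f](\mu,\sigma)=\varepsilon^3\lambda_j\,B[h](\mu/\lambda_j,\sigma/\lambda_j)+o(\lambda_j).$$
Let $\ell$ be the period of $h(\cdot/\lambda_j)$. Lemma 3 shows that $Y$ increases by at least $\ell(\varepsilon^3c_0/16-o(1))$ over each period. The last, incomplete period contributes $O(\lambda_j)$. Hence $\liminf_j\Delta Y\ge\varepsilon^3c_0/16$, and (19) proves inconsistency. ∎

### 4.3. Case study: loss of variance under normalization

For the normal shape, a classical function gives a much stronger failure.

**Proposition 4.** *Let $0<\alpha\le\frac13$, $0<\varepsilon<1-2^{-\alpha}$ and*
$$f(x)=1+\varepsilon\sum_{j\ge0}2^{-\alpha j}\sin(2^jx).$$
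*There are $c,C>0$ such that the normal closure behaves as follows, for every initial mean and all sufficiently small $\sigma_0$.*

*(a) If $\alpha=\frac13$, then $\sigma(t)\le C\sigma_0e^{-ct}$ for all $t\ge0$.*

*(b) If $\alpha<\frac13$, then $\sigma$ reaches zero no later than at time $C\sigma_0^{1-3\alpha}$.*

*Proof.* The function $f$ is admissible. It is uniformly $\alpha$-Hölder by the same summation as in the preceding proof.

For the normal shape, $a=u$, $u_\sigma=\sigma u_{\mu\mu}$ and $q(s_1,s_2)=\frac12s_1s_2\phi(s_1)\phi(s_2)$. Hence
$$Q=\tfrac12\sigma^2u_\mu^2,\qquad B=-\sigma^5u_\mu^2u_{\mu\mu\mu}.$$
Let $0<\sigma<\tau<1$ and $y_j=2^j\sigma$. Let $j_0$ be the first index with $y_j\ge\tau$, and let $\tilde f$ consist of the terms of $f$ with $j\ge j_0$. Then
$$B[\tilde f]=\Big(\sum_{j\ge j_0}b_j\cos2^j\mu\Big)^2\sum_{j\ge j_0}y_j^2b_j\cos2^j\mu,\qquad b_j=\varepsilon\sigma^\alpha y_j^{1-\alpha}e^{-y_j^2/2}.$$
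Every product of these cosines has nonnegative mean. Choose $j$ with $1\le y_j<2$ and keep a single product. This gives
$$\langle B[\tilde f]\rangle\ge\tfrac14b_j^2y_{j+1}^2b_{j+1}\ge c_1\sigma^{3\alpha}.$$

The omitted terms satisfy $\delta[f-\tilde f]\le C\sigma\sum_{j<j_0}2^{(1-\alpha)j}\le C\tau^{1-\alpha}\sigma^\alpha$. By (13),
$$|B[f]-B[\tilde f]|\le C_1\tau^{1-\alpha}\sigma^{3\alpha}.$$
Neither $c_1$ nor $C_1$ depends on $\tau$, so we can fix $\tau$ with $C_1\tau^{1-\alpha}\le c_1/2$.

Apply Lemma 3 over the period $\ell=2\pi2^{-j_0}$ of $\tilde f$, which lies between $\pi\sigma/\tau$ and $2\pi\sigma/\tau$. For all sufficiently small $\sigma$, the quantity $Y$ increases by at least $c\ell\sigma^{3\alpha-1}$ over this step, and it varies by at most one within the step.

Repeat the step, obtaining values $\mu_i,\sigma_i,Y_i$. As $Y_i$ increases, (14) gives $\sigma_i\le e^{2C_0}\sigma_0$, so the construction continues indefinitely if $\sigma_0$ is small. Using (14) again, $Y_{i+1}-Y_i\ge ce^{-3\alpha Y_i}$. Thus $Y_i\to\infty$ and $\sigma_i\to0$. Summing the step lengths gives
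$$\mu_i-\mu_0\le C\int_{Y_0}^{Y_i}e^{-(1-3\alpha)y}\,dy. \tag{20}$$

For $\alpha<\frac13$, the right-hand side is at most $C\sigma_0^{1-3\alpha}$. Since $\dot\mu\ge m$, this proves (b).

For $\alpha=\frac13$, $Y'$ is bounded by (12), so the solution is global. By (20), $Y(t)-Y_0\ge c(\mu(t)-\mu_0)-C$. Now (14) and $\dot\mu\ge m$ prove (a). ∎

For the same right-hand sides, both the exact standard deviation and that of the Student closure remain above $(m/M)\sigma_0$ for all time.

## 5. The Student shape in arbitrary dimension

### 5.1. Volume preservation

On the set of pairs $(\mu,L)$ with $L$ invertible, consider the volume
$$\nu=|\det L|^{-(n+1)}\,d\mu\,dL.$$
It is invariant under affine changes of the state coordinates. For $n=1$, it is the area preserved by the Hamiltonian system of Section 4.1.

For smooth $f$, the linearized propagation $\dot\mu=f(\mu)$, $\dot L=\frac{\partial f}{\partial x}(\mu)L$ also preserves $\nu$. Indeed, its Euclidean divergence is $(n+1)\operatorname{div}f$, while $\log|\det L|$ changes at rate $\operatorname{div}f$. Exactly one closure inherits this property. Here we assume neither symmetry nor a density, so sigma point rules are included.

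**Proposition 5.** *Let $n\ge1$.*

*(a) For the Student shape and every measurable $f$ of at most linear growth, the local flow of (2) preserves $\nu$. The induced flow of $(\mu,\Sigma)$ preserves $(\det\Sigma)^{-(n+2)/2}\,d\mu\,d\Sigma$.*

*(b) If the closure of a shape preserves $\nu$ for every smooth, compactly supported $f$, then the shape is the Student shape.*

*Proof.* Let $f$ be smooth and compactly supported, and let the shape be arbitrary. The Euclidean divergence of (2) is $\mathbb E\{(1+|S|^2)(\operatorname{div}f)(\mu+LS)\}$. Moreover,
$$\frac{\mathrm d}{\mathrm dt}\log|\det L|=\mathbb E\{S^\top L^{-1}f(\mu+LS)\}.$$
With $v(s)=L^{-1}f(\mu+Ls)$, the divergence with respect to $\nu$ is therefore
$$\mathbb E\big\{(1+|S|^2)\operatorname{div}v(S)-(n+1)S^\top v(S)\big\}. \tag{21}$$

Let $\rho$ be the law of $S$. Expression (21) vanishes for all test fields if and only if
$$\nabla\big((1+|s|^2)\rho\big)+(n+1)s\rho=0$$
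in the sense of distributions. After multiplication by $(1+|s|^2)^{(n+1)/2}$, this reads $\nabla\big((1+|s|^2)^{(n+3)/2}\rho\big)=0$. A distribution on $\mathbb R^n$ with zero gradient is constant, so the condition is equivalent to (3). This proves (b), and the first claim of (a) for smooth, compactly supported $f$.

For the Student shape, write (2) as integrals over $x=\mu+Ls$. The kernels and all their derivatives in $(\mu,L)$ are $O((1+|x|)^{-n-2})$, locally uniformly in $(\mu,L)$. For $f$ of linear growth, the closure is thus smooth, and its divergence at a given point is $\int w(x)^\top f(x)\,dx$ for a kernel $w$ independent of $f$. The case already proved shows that $w=0$.

Finally, rotation invariance of (3) implies that $(\dot\mu,\dot\Sigma)$ depends only on $(\mu,\Sigma)$. The map $L\mapsto LL^\top$ sends $dL$ to a constant multiple of $(\det\Sigma)^{-1/2}d\Sigma$, which gives the second claim of (a). ∎

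By composition of flows, part (a) also holds for controlled systems with piecewise constant inputs.

### 5.2. An exact jump matrix at finite uncertainty

Consider a transition between two constant modes,
$$f(x)=\bar f_1+\beta(g^\top x)\Delta,\qquad \Delta=\bar f_2-\bar f_1,\qquad g^\top\bar f_1>0,\quad g^\top\bar f_2>0, \tag{22}$$
where $\beta:\mathbb R\to[0,1]$ is measurable. This includes a single switch, its usual smoothings, and arbitrarily many parallel switches between the two modes.

**Proposition 6.** *Consider the Student closure of (22), with $L(0)$ invertible. Put $\sigma=|L^\top g|$ and*
$$F=\bar f_1+v\Delta,\qquad v=\frac1\pi\int\frac{\beta(g^\top\mu+\sigma s)}{1+s^2}\,ds.$$
*Then, for all $t\ge0$,*
$$L(t)=\left(I+\frac{(F(t)-F(0))g^\top}{g^\top F(0)}\right)L(0). \tag{23}$$

*Proof.* In this proof, the subscript $\mu$ denotes differentiation with respect to the scalar $g^\top\mu$. Let $e=L^\top g/\sigma$. The variable $e^\top S$ has the scalar Student shape, and $\mathbb E\{S\mid e^\top S\}=ee^\top S$ by symmetry. By (8),
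$$\dot L=\sigma v_\mu\,\Delta e^\top=v_\mu\,\Delta g^\top L.$$
It follows that $(g^\top\mu,\sigma)$ solves the scalar closure for the admissible function $g^\top\bar f_1+\beta\,g^\top\Delta$, with $u=g^\top F$. This solution is global by Proposition 2.

Since $u$ is an affine function of $v$, we have $v_\sigma u_\mu=v_\mu u_\sigma$. Together with $d=0$, this gives
$$\dot v=v_\mu a+\sigma v_\sigma u_\mu=v_\mu(a+\sigma u_\sigma)=v_\mu u.$$
Thus $\dot F=v_\mu\Delta g^\top F$, so $F$ solves the same linear ODE as the columns of $L$. The fundamental matrix of this ODE maps $F(0)$ to $F(t)$ and fixes all vectors orthogonal to $g$. These two properties determine the matrix in (23). ∎

**Example 2 (A single switch).** Let $\beta$ be the Heaviside function and $z=g^\top\mu/\sigma$. The Student closure is
$$\dot\mu=\bar f_1+\Big(\frac12+\frac{\arctan z}\pi+\frac z{\pi(1+z^2)}\Big)\Delta,\qquad \dot\Sigma=\frac{\Delta g^\top\Sigma+\Sigma g\Delta^\top}{\pi\sigma(1+z^2)}.$$
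It differs from the corresponding equations of [1] only in that $\Phi$ and $\phi$ are replaced by elementary functions.

Here $v=\frac12+\frac1\pi\arctan z$, and $\dot z=u/\sigma$ is constant. Start with $g^\top\mu(0)<0$ and scale $L(0)$ to zero. For every fixed $t$ after the nominal switching time, $z(0)\to-\infty$ and $z(t)\to+\infty$. The matrix in (23) then tends to
$$I+\frac{(\bar f_2-\bar f_1)g^\top}{g^\top\bar f_1}.$$
This is the exact jump matrix [4], obtained without switch detection.

## 6. Conclusions

For scalar systems with speed between two positive constants, smoothing by a rapidly decaying shape gives the correct limiting variance above Hölder exponent 1/3. No choice of such a shape improves this exponent or handles all small jumps. The Student shape with three degrees of freedom removes the regularity requirement, because its closure has an exact first integral. The same shape is singled out in every dimension by volume preservation.

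Our consistency results concern the leading order of the variance and exclude sliding modes. In several dimensions, we derived the jump matrix only for systems of the form (22). The regularity needed for general multivariate systems remains open.
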